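# Sample Complexity of Identifiability and Reward Recovery from Two Experts in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Inverse Reinforcement Learning (IRL), one expert does not determine the reward. Two entropy-regularized experts determine it up to a constant when their environments satisfy a rank condition. If the dynamics must be sampled, the test of Rolland et al. [1] verifies this condition with $\tilde O(S^2A^2/\sigma^2)$ transitions, where $S$ and $A$ count states and actions and $\sigma$ is the margin by which the condition holds. We show that the optimal number is $\tilde\Theta(S^{3/2}A/\sigma^2)$. We then show that recovering the reward to uniform accuracy $\varepsilon$ takes
$$\tilde\Theta\left(\frac{SA}{\varepsilon^2}+\frac{SA}{\sigma^2\varepsilon^2}+\frac{S^{3/2}A}{\sigma^2\varepsilon}\right)$$
transitions. The lower bounds apply to adaptive learners that know both expert policies exactly. They hold for every $A\ge3$ and every margin up to a constant fraction of the largest possible one. They come from an environment whose transitions carry out a fast Hadamard transform.

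## 1 Introduction

A reward function predicts how an agent will behave after its environment changes. This is the main reason to prefer IRL to imitation, in robotics as well as in economic policy analysis. A single expert, however, reveals the reward only up to potential shaping [3].

Cao et al. [2] showed that a second expert can remove this ambiguity, and Rolland et al. [1] characterized when it does by the rank of a matrix built from the two transition laws. Since these laws are rarely known, [1] also gave a test based on samples. It estimates each transition matrix in spectral norm and checks that a singular value of the estimate exceeds the estimation error.

We determine how far this test can be improved. Up to logarithms, its sample size can be divided by $A\sqrt S$, and by no more. We also determine the cost of recovering the reward itself.

When the other parameters are fixed, both tasks need about $S^{3/2}$ transitions. Planning with a known reward needs about $S$ [10], and estimating the set of rewards compatible with one expert needs about $S^2$ [9]. Identifying the reward therefore lies strictly between these problems, even when the linear system that defines it has a constant margin.

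## 2 Related work

The rank condition of [1] has been extended to constrained MDPs [4] and to unknown discount factors [8]. Schlaginhaufen and Kamgarpour [5] replaced it by principal angles and obtained transfer guarantees from finite data. Fast rates [6] and active selection of environments [7] followed. The rates in [5–7] count expert demonstrations, whereas we count samples of the dynamics. To our knowledge, Theorems 8 and 9 of [1] give the best previous guarantee for verifying the rank condition from such samples, and no lower bound was known.

Metelli et al. [9] proved that estimating the feasible reward set with a generative model takes $\tilde\Theta(H^3S^2A/\varepsilon^2)$ samples at horizon $H$. Their target is a whole set of rewards, so their lower bound does not apply to the single reward identified by two experts.

Our lower bounds borrow the Forrelation distribution from quantum query complexity [11, 12], together with its analysis through second derivatives [12, 13]. Writing a circuit as a sparse linear system goes back to [14], and a martingale estimate similar to ours appears in [15]. Here the system has to be realized by stochastic matrices with nearly the largest possible margin, and each of its unknown entries is seen only through noisy samples. Our upper bounds use repeated halving of rows according to leverage scores, as in [16], adapted to rows that cannot be read exactly.

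### 2.1 Related work in the economics literature

Identification of rewards is a classical question for dynamic discrete choice models [17], and rank tests for identifiability are classical for instrumental variables [18]. Our reward estimator is the split-sample estimator of Angrist and Krueger [19].

With $q$ instruments, consistent estimation is possible once the concentration parameter dominates $\sqrt q$ [20], and this is necessary [21]. That threshold is the closest precedent for our factor $\sqrt S$. Those results concern a fixed design and a fixed number of endogenous regressors. Our problem has $2S$ unknowns, and the learner can concentrate its samples on a few rows. Both the upper and the lower bounds therefore need different arguments.

## 3 Preliminaries

We consider two environments on the same $S$ states and $A$ actions. Environment $i$ has discount factor $\gamma_i\in[0,1)$ and transition matrix $T^i\in\mathbb R^{SA\times S}$. Expert $i$ follows the optimal policy $\pi^i$ for a common reward $r$, with entropy regularization of weight $\lambda>0$. Its value function is $v^i$. Define $E\in\mathbb R^{SA\times S}$ by $(Eu)(s,a)=u(s)$.

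We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_{\min}(B)=\min_{\|u\|=1}\|Bu\|$, and $\operatorname{sp}(u)=\max u-\min u$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ell=\log(3SA)$.

**Theorem 1 ([2]; Theorem 1 in [1]).** *A positive policy $\pi^i$ is optimal for $r$ in environment $i$, with value function $v^i$, if and only if*
$$r=\lambda\log\pi^i+(E-\gamma_iT^i)v^i. \tag{1}$$

Subtracting the two instances of (1) shows that $v=(v^1,v^2)$ solves
$$Mv=b,\qquad M=\begin{pmatrix}E-\gamma_1T^1&-(E-\gamma_2T^2)\end{pmatrix},\qquad b=\lambda\log\frac{\pi^2}{\pi^1}. \tag{2}$$
The kernel of $M$ always contains the unit vector $v_0$ proportional to $\big(\frac{\mathbf 1}{1-\gamma_1},\frac{\mathbf 1}{1-\gamma_2}\big)$.

**Definition 2.** The *margin* of the two environments is
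$$\sigma_2(M)=\min\{\|Mu\|:\ \|u\|=1,\ u\perp v_0\}.$$

By Theorem 3 of [1], the reward is identifiable up to a constant exactly when $\operatorname{rank}M=2S-1$, that is, when $\sigma_2(M)>0$. Taking $u$ proportional to $((1-\gamma_1)\mathbf 1,-(1-\gamma_2)\mathbf 1)$ gives
$$\sigma_2(M)\le\sqrt{2A}\,\big(1-\min(\gamma_1,\gamma_2)\big). \tag{3}$$

The learner knows $\gamma_1,\gamma_2,\lambda,\pi^1,\pi^2$, but not the dynamics. A *query* $(i,s,a)$ returns an independent sample from $T^i(\cdot|s,a)$. Queries may be randomized and may depend on earlier answers.

**Definition 3.** Fix $\sigma,\varepsilon>0$.

- $N_{\rm test}(\sigma)$ is the smallest query budget with which a learner can distinguish $\sigma_2(M)=0$ from $\sigma_2(M)\ge\sigma$ with probability at least $2/3$.
- $N_{\rm rec}(\sigma,\varepsilon)$ is the smallest query budget with which a learner can output an *$\varepsilon$-accurate* reward with probability at least $2/3$, whenever $\sigma_2(M)\ge\sigma$ and $\operatorname{sp}(v^1),\operatorname{sp}(v^2)\le1$. Here $\hat r$ is $\varepsilon$-accurate if $\min_{z\in\mathbb R}\|\hat r-r-z\mathbf 1\|_\infty\le\varepsilon$.

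The bound on the spans only fixes the unit of reward. For spans at most $V$, replace $\varepsilon$ by $\varepsilon/V$.

## 4 Verification and recovery from sampled transitions

We first treat verification of the rank condition (Theorems 4 and 5), and then recovery of the reward (Theorems 6 and 7). Section 5 describes the environments behind the lower bounds. Appendix A contains the algorithms and all proofs.

For a sufficiently small absolute constant $c_0>0$, the lower bounds hold for every $\lambda>0$ in the range
$$S\ge1/c_0,\quad A\ge3,\quad \tfrac12\le\gamma_1\le\gamma_2<1,\quad 0<\sigma\le c_0(1-\gamma_1)\sqrt A,\quad 0<\varepsilon\le c_0. \tag{4}$$
By (3), the restriction on $\sigma$ cannot be relaxed by more than a constant factor.

### 4.1 Verifying identifiability

Theorem 8 of [1] is guaranteed to certify a pair of margin $\sigma$ once the transition matrix of every action is known to spectral accuracy $c\sigma/\sqrt A$. Theorem 9 of [1] provides this accuracy with $\tilde O(S^2A/\sigma^2)$ samples per action. The total is $\tilde O(S^2A^2/\sigma^2)$.

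A sharper concentration inequality would not help. Suppose that action $a$ sends every state to one of two fixed states with equal probability. With $n$ samples per state, the empirical estimate has $\mathbb E\|\hat T_a-T_a\|^2=S/(2n)$. An improvement thus requires a different test, and our first result limits all tests.

**Theorem 4.** *In the range (4),*
$$N_{\rm test}(\sigma)\ge c\,\frac{S^{3/2}A}{\sigma^2\log^4S}.$$

This rate is attained.

**Theorem 5.** *For all $S,A,\gamma_1,\gamma_2$, $0<\sigma\le\sqrt{2A}$ and $0<\delta\le1/3$, there is a test that distinguishes $\sigma_2(M)=0$ from $\sigma_2(M)\ge\sigma$ with probability at least $1-\delta$ using at most*
$$C\ell^5\log(1/\delta)\,\frac{S^{3/2}A}{\sigma^2}$$
*queries. It does not use the expert policies.*

The test first replaces $M$ by $\tilde O(S)$ weighted rows. The sampling noise is then large in only $\tilde O(\sqrt S)$ directions. In those directions, the test multiplies two independent estimates, which removes the bias caused by squaring a single one.

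**Remark 1.** If $\sigma$ is of order $\sqrt A$, the complexity is $\tilde\Theta(S^{3/2})$. For large $A$, identifiability can then be certified without querying most state-action pairs.

### 4.2 Recovering the reward

A learner who is promised identifiability might hope to avoid the cost $S^{3/2}$, since the policies carry information about the dynamics through (2). The next theorem rules this out.

**Theorem 6.** *In the range (4),*
$$N_{\rm rec}(\sigma,\varepsilon)\ge c\left(\frac{SA}{\varepsilon^2}+\frac{SA}{\sigma^2\varepsilon^2}+\frac{S^{3/2}A}{\sigma^2\varepsilon\log^4S}\right).$$

Algorithm 1 of [1] solves (2) by least squares. To match Theorem 6, we reduce the number of rows and then use independent estimates for the two factors of the Gram matrix.

**Theorem 7.** *Under the conditions of Theorem 5, let $0<\varepsilon\le1$, $\sigma_2(M)\ge\sigma$ and $\operatorname{sp}(v^1),\operatorname{sp}(v^2)\le1$. There is a learner that outputs an $\varepsilon$-accurate reward with probability at least $1-\delta$ using at most*
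$$C\ell^5\log\frac{SA}{\delta}\left(\frac{SA}{\varepsilon^2}+\frac{SA}{\sigma^2\varepsilon^2}+\frac{S^{3/2}A}{\sigma^2\varepsilon}\right)$$
*queries.*

**Remark 2.** The recovered reward generalizes to every third environment $(T^3,\gamma_3)$. Up to a common constant, it changes the regularized value of each policy by at most $\varepsilon/(1-\gamma_3)$. Its optimal policy is therefore $2\varepsilon/(1-\gamma_3)$-optimal for $r$.

## 5 Hard environments

Throughout this section we assume (4).

### 5.1 Encoding a linear system

Let $G$ be a real matrix with $p\le S/2$ columns and at most $S/2$ rows. Let $\bar G$ be an *envelope* of $G$, meaning that $\bar G_{ij}\ge|G_{ij}|$ and that every row of $\bar G$ sums to at most one.

Choose distinct states $j^+,j^-$ for $j=1,\dots,p$. Partition the states into *blocks*, namely the pairs $\{j^+,j^-\}$ and the remaining singletons. For $x\in\mathbb R^p$, let $u_x(j^\pm)=\pm x_j$, and let $u_x$ vanish elsewhere. Also assign distinct *host* states $s_i$ to the rows $i$ of $G$. A host may belong to a pair.

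Actions have three types, $0$, $+$ and $-$, with $\max(1,\lfloor A/6\rfloor)$ identical actions of each type. The remaining actions are called *spare*. In environment 1, every action leads to a uniformly random state. Environment 2 is defined as follows.

- Actions of type $0$ and spare actions lead to a uniformly random state.
- At $s_i$, type $\pm$ leads to $j^+$ with probability $(\bar G_{ij}\pm G_{ij})/2$ and to $j^-$ with probability $(\bar G_{ij}\mp G_{ij})/2$. With the remaining probability it leads to a uniformly random state.
- There are at least $S$ pairs $(s,\pm)$ for which $s$ is not a host. Assign a block to each, using every block at least once. The next state is uniform in that block.

**Lemma 8.** *These environments have the following properties.*

*(a) If $\sigma_{\min}(G)=0$, then $\sigma_2(M)=0$.*

*(b) $\sigma_2(M)\ge c_1\sqrt A\min(\sigma_{\min}(G),1-\gamma_1)$ for an absolute constant $c_1>0$. This remains true after any change to the spare actions.*

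*(c) Let $\|x\|_\infty\le1/4$ and $r_x=(E-\gamma_2T^2)u_x$. For this reward, both value functions have span at most one, and both policies depend on $(G,x)$ only through $Gx$. Any $\varepsilon$-accurate reward determines each $x_j$ to within $\varepsilon$.*

From now on, set
$$t=\frac{21\sigma}{c_1\sqrt A}. \tag{5}$$
For $c_0$ small, $t\le1-\gamma_1$. By Lemma 8(b), $\sigma_{\min}(G)\ge t/21$ then implies $\sigma_2(M)\ge\sigma$.

### 5.2 The `Butterfly` environment

Let $L$ be the largest integer such that $k=2^L$ satisfies $k(L+2)^3+1\le S/2$. Then $k\ge cS/L^3$. Let $H$ be the orthogonal Walsh–Hadamard matrix of order $k$, whose entries are $\pm k^{-1/2}$. It factors into orthogonal matrices as
$$H=H_L\cdots H_1,\qquad H_l=I_{2^{l-1}}\otimes\tfrac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes I_{2^{L-l}}.$$

The hidden parameters are two matrices $Y,Y'\in\mathbb R^{k\times2}$. The matrix $G$ acts on $x=(x_0,\dots,x_L,z)$, where $x_l\in\mathbb R^k$ and $z\in\mathbb R^2$. Its first row computes $z_1$. Its other rows compute $(L+2)^2$ copies of each of the vectors
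$$\tfrac13(x_0-Yz),\qquad \tfrac13(x_l-H_lx_{l-1})\quad(1\le l\le L),\qquad \tfrac13(x_L-Y'z). \tag{6}$$
The envelope equals $1/3$ at the entries involving $Y$ or $Y'$, and equals $|G|$ elsewhere.

To ensure valid probabilities, fix a smooth function $\psi:\mathbb R\to[-\frac12,\frac12]$ that is the identity on $[-\frac14,\frac14]$ and has $|\psi'|\le1$ and bounded $\psi''$. In (6), each entry $y$ of $Y,Y'$ is replaced by $\psi(y)$. A query can then be simulated by tossing at most one $\pm1$-valued coin, whose mean is $\psi(y)$ for one such entry.

For an angle $\theta$, put $e_\theta=(\cos\theta,\sin\theta)^\top$ and $e_\theta^\perp=(-\sin\theta,\cos\theta)^\top$. Draw independent vectors $f,g,g'\sim\mathcal N(0,\eta^2I_k)$ with $\eta^2=t^2/(k(L+2))$. Let $\mathcal D_\theta$ be the law of
$$Y=fe_\theta^\top+g(e_\theta^\perp)^\top,\qquad Y'=Hfe_\theta^\top+g'(e_\theta^\perp)^\top.$$
The two ends of the transform agree in the direction $z=e_\theta$. This direction decides both whether the reward is identifiable and what it is.

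**Lemma 9.** *With probability at least $0.99$ under $\mathcal D_\theta$, the following hold.*

*(a) If $\theta=\pi/2$, then $\sigma_{\min}(G)=0$.*

*(b) If $0\le\theta\le\pi/4$, then $\sigma_{\min}(G)\ge t/21$. Moreover, $Gx=(\frac14,0,\dots,0)^\top$ has a solution with $\|x\|_\infty\le\frac14$ and $z_2=\frac14\tan\theta$.*

On the other hand, no choice of queries reveals the angle quickly.

**Lemma 10.** *Fix the policies given to a learner that makes at most $N$ queries. For any event concerning its output, the probabilities under $\mathcal D_\theta$ and $\mathcal D_{\theta'}$ differ by at most*
$$C\,|\theta-\theta'|\,\frac{N\sigma^2\log^4S}{S^{3/2}A}.$$

## 6 Conclusion

We determined, up to logarithmic factors, how many transitions are needed to verify that two experts identify the reward and to recover that reward. Both answers contain the term $S^{3/2}A/\sigma^2$. The results have the following limitations.

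**Exact policies.** As in [1], the policies are given. The lower bounds continue to hold when the learner only sees sampled expert actions. The upper bounds would then need an additional term for estimating $b$.

**Worst-case environments.** The lower bounds are minimax statements, and particular environments may be much easier. Our construction needs three actions, so the lower bound for $A=2$ remains open. We have not determined the exact logarithmic factors.

## References

[1] P. Rolland, L. Viano, N. Schürhoff, B. Nikolov, V. Cevher. Identifiability and generalizability from multiple experts in inverse reinforcement learning. NeurIPS, 2022.

[2] H. Cao, S. N. Cohen, L. Szpruch. Identifiability in inverse reinforcement learning. NeurIPS, 2021.

[3] A. Y. Ng, D. Harada, S. Russell. Policy invariance under reward transformations: theory and application to reward shaping. ICML, 1999.

[4] A. Schlaginhaufen, M. Kamgarpour. Identifiability and generalizability in constrained inverse reinforcement learning. ICML, 2023.

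[5] A. Schlaginhaufen, M. Kamgarpour. Towards the transferability of rewards recovered via regularized inverse reinforcement learning. NeurIPS, 2024.

[6] A. Schlaginhaufen, M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.

[7] V. Villin, T. Freihaut, A. Schlaginhaufen, C. Dimitrakakis, M. Kamgarpour, G. Ramponi. Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296, 2026.

[8] J. Yao, W. Pan, F. Doshi-Velez, B. E. Engelhardt. Inverse reinforcement learning with multiple planning horizons. arXiv:2409.18051, 2024.

[9] A. M. Metelli, F. Lazzati, M. Restelli. Towards theoretical understanding of inverse reinforcement learning. ICML, 2023.

[10] M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.

[11] S. Aaronson, A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. STOC, 2015.

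[12] R. Raz, A. Tal. Oracle separation of BQP and PH. STOC, 2019.

[13] X. Wu. A stochastic calculus approach to the oracle separation of BQP and PH. Theory of Computing, 2022.

[14] A. W. Harrow, A. Hassidim, S. Lloyd. Quantum algorithm for linear systems of equations. Physical Review Letters, 2009.

[15] S. Chakrabarti, D. Herman, J. L. Kim, G. Ozgul. The quartic gap between quantum and dequantized algorithms for linear algebra is tight. arXiv:2610.42069, 2026.

[16] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.

[17] T. Magnac, D. Thesmar. Identifying dynamic discrete decision processes. Econometrica, 2002.

[18] J. G. Cragg, S. G. Donald. Testing identifiability and specification in instrumental variable models. Econometric Theory, 1993.

[19] J. D. Angrist, A. B. Krueger. Split-sample instrumental variables estimates of the return to schooling. Journal of Business & Economic Statistics, 1995.

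[20] J. C. Chao, N. R. Swanson. Consistent estimation with a large number of weak instruments. Econometrica, 2005.

[21] A. Mikusheva, L. Sun. Inference with many weak instruments. Review of Economic Studies, 2022.

[22] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.

[23] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

## A Proofs

### A.1 Proof of Lemma 8

The function $u_x$ has mean zero on every block. Hence $T^1u_x=0$. Similarly, $T^2u_x$ equals $\pm(Gx)_i$ at $(s_i,\pm)$ and vanishes elsewhere.

(a) If $Gx=0$ with $x\ne0$, then $(u_x,u_x)$ is a nonzero kernel vector of $M$ orthogonal to $v_0$.

(b) Assume $\sigma_{\min}(G)>0$. Each type has at least $A/11$ copies, and deleting rows cannot increase the margin. It therefore suffices to keep one action of each type and prove the bound without the factor $\sqrt A$.

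Take a unit vector orthogonal to $v_0$. Add a multiple of $v_0$ to obtain $u=(u^1,u^2)$ such that $u^2$ has mean zero. Then $\|u\|\ge1$, and $m=\|Mu\|$ is unchanged. We have $(T^2u^2)(s,0)=0$ and
$$\gamma_2(T^2u^2)(s,\pm)=(Mu)(s,\pm)-(Mu)(s,0).$$
Since $\gamma_2\ge1/2$, this gives $\|T^2u^2\|\le4m$.

Write $u^2=u_x+h$, where $h$ is constant on blocks. Every block value of $h$ is an entry of $T^2u^2$, so $\|h\|\le Cm$. Also,
$$2(Gx)_i=(T^2u^2)(s_i,+)-(T^2u^2)(s_i,-),$$
so $\|Gx\|\le Cm$. It follows that $\|u^2\|\le Cm(1+1/\sigma_{\min}(G))$.

Let $\bar u^1$ be the mean of $u^1$. The rows of type $0$ give $\|u^1-\gamma_1\bar u^1\mathbf 1-u^2\|\le m$. Projecting onto the constants and onto their orthogonal complement yields
$$(1-\gamma_1)\|\bar u^1\mathbf 1\|\le m,\qquad \|u^1-\bar u^1\mathbf 1\|\le m+\|u^2\|.$$
Hence $1\le\|u\|\le Cm/\min(\sigma_{\min}(G),1-\gamma_1)$.

(c) By Theorem 1, $\pi^2$ is uniform and $v^2$ is $u_x$ plus a constant. In environment 1, the next state is independent of $(s,a)$. Therefore
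$$\pi^1(a|s)\propto e^{-\gamma_2(T^2u_x)(s,a)/\lambda},\qquad v^1(s)=\lambda\log\sum_ae^{r_x(s,a)/\lambda}+\text{const}.$$
The policy depends only on $Gx$, and $|r_x|\le1/2$ gives $\operatorname{sp}(v^1)\le1$. The last claim follows from $x_j=\frac12\big(r_x(j^+,0)-r_x(j^-,0)\big)$. ∎

### A.2 Proof of Lemma 9

Each entry of $Y,Y'$ is $\mathcal N(0,\eta^2)$, with $\eta^2\le1/k$. For $k$ large, Gaussian tail bounds and Chebyshev's inequality show that with probability at least $0.99$, all entries lie in $[-\frac14,\frac14]$ and
$$\|Y\|_F^2\le4k\eta^2,\qquad \|g'-Hg\|^2\ge k\eta^2.$$
We work on this event, where $\psi$ has no effect.

Whenever $z$ is a multiple of $e_\theta$, the choice $x_0=Yz$, $x_l=H_lx_{l-1}$ makes all the vectors (6) vanish. For $\theta=\pi/2$, it also gives $z_1=0$. This proves (a).

For (b), take $z=\frac14(1,\tan\theta)^\top$. Then
$$\|x_l\|=\|Yz\|\le\frac{2t}{\sqrt{L+2}}\cdot\frac{\sqrt2}{4}\le\frac14$$
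as soon as $L\ge6$. This gives the required solution.

It remains to bound $\sigma_{\min}(G)$. Let $x$ be arbitrary and put $m=\|Gx\|$. Let $\rho$ be the sum of the norms of the $L+2$ vectors in (6), taken without the factor $\frac13$. Cauchy–Schwarz gives $\rho\le3m/\sqrt{L+2}$. Since the $H_l$ are orthogonal, telescoping gives
$$\|(Y'-HY)z\|\le\rho,\qquad \|x_l\|\le\|Yz\|+\rho.$$

Write $z=\alpha e_\theta+\beta e_\theta^\perp$. Then $(Y'-HY)z=\beta(g'-Hg)$, so $|\beta|\le\rho/(\eta\sqrt k)\le3m/t$. The first row of $G$ gives $|\alpha\cos\theta-\beta\sin\theta|\le m$, so $|\alpha|\le\sqrt2m+|\beta|$. Thus $\|z\|\le8m/t$ and $\|x_l\|\le19m/\sqrt{L+2}$. Altogether,
$$\|x\|^2\le361m^2+64m^2/t^2\le(21m/t)^2. \qquad\blacksquare$$

### A.3 Proof of Lemma 10

Simulate the queries by coin tosses, and fix all other randomness. After padding, we have a deterministic algorithm that adaptively tosses exactly $N$ coins. Let $\varphi(Y,Y')$ be the probability of the event. It is a polynomial in the numbers $\psi(y)$, so it has bounded first and second derivatives.

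We use Gaussian interpolation [23, Section 7.2]. For independent centered Gaussian vectors $X_0,X_1$ with covariances $\Sigma^0,\Sigma^1$, it states that
$$\mathbb E\varphi(X_1)-\mathbb E\varphi(X_0)=\frac12\int_0^1\sum_{\alpha,\beta}(\Sigma^1-\Sigma^0)_{\alpha\beta}\,\mathbb E\,\partial_\alpha\partial_\beta\varphi\big(\sqrt uX_1+\sqrt{1-u}X_0\big)\,du.$$

Under every $\mathcal D_\theta$, each of $Y$ and $Y'$ separately has covariance $\eta^2I$. The cross-covariances are
$$\operatorname{Cov}(Y'_{ia},Y_{jb})=\eta^2H_{ij}(e_\theta e_\theta^\top)_{ab},$$
and each entry of $e_\theta e_\theta^\top$ is $1$-Lipschitz in $\theta$. The difference of probabilities is therefore at most
$$4\eta^2|\theta-\theta'|\ \max_{a,b\in\{1,2\}}\ \sup_{Y,Y'}\ \Big|\sum_{i,j}H_{ij}\frac{\partial^2\varphi}{\partial Y'_{ia}\,\partial Y_{jb}}\Big|. \tag{7}$$

Fix $a,b,Y,Y'$. Define processes $Z_n,Z'_n\in\mathbb R^k$, starting at zero, as follows. When the coin of the entry $y=Y_{jb}$ shows $\xi\in\{\pm1\}$, add
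$$\frac{\xi\psi'(y)}{1+\xi\psi(y)}$$
to coordinate $j$ of $Z$. Define $Z'$ in the same way from the entries $Y'_{ia}$. These increments have conditional mean zero and absolute value at most $2$.

The probability of a transcript is a product of factors $(1+\xi\psi(y))/2$, each involving a single entry. Differentiating it with respect to the two distinct entries $Y'_{ia}$ and $Y_{jb}$ multiplies it by $Z'_{N,i}Z_{N,j}$. The sum in (7) thus equals
$$\mathbb E[\mathbf 1_{\rm event}\,U_N],\qquad U_n=Z_n'^\top HZ_n.$$

A toss changes at most one coordinate of $(Z,Z')$. Hence $U_n$ is a martingale, and
$$|U_n-U_{n-1}|\le2\max\big(\|HZ_{n-1}\|_\infty,\ \|H^\top Z'_{n-1}\|_\infty\big).$$
Each coordinate of $HZ_n$ or $H^\top Z'_n$ is a martingale with increments at most $2/\sqrt k$. Azuma's inequality and a union bound over coordinates show that the maximum above has second moment at most $CNL/k$. By orthogonality of martingale increments, $\mathbb EU_N^2\le CN^2L/k$.

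Consequently, (7) is at most
$$C|\theta-\theta'|\,\eta^2N\sqrt{L/k}\le C|\theta-\theta'|\frac{Nt^2}{k^{3/2}\sqrt L}.$$
Substituting $k\ge cS/L^3$, $L\le\log_2S$ and (5) completes the proof. ∎

### A.4 Proofs of Theorems 4 and 6

**Proof of Theorem 4.** Take the zero reward, so that both policies are uniform for all dynamics. By Lemmas 8 and 9, a correct test declares identifiability with probability at least $0.66$ under $\mathcal D_0$ and at most $0.35$ under $\mathcal D_{\pi/2}$. Lemma 10 gives the bound. ∎

**Proof of Theorem 6.** It suffices to prove the three terms separately.

*Third term.* Compare $\theta=0$ with $\theta=\arctan(12\varepsilon)$. On the event of Lemma 9, use the reward $r_x$, where $x$ is the solution in part (b). By Lemma 8, all these instances satisfy the assumptions of Definition 3. They also have the same expert policies, because $Gx$ is fixed. Give these policies to the learner.

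The coordinate $z_2$ is $0$ in the first case and $3\varepsilon$ in the second. An $\varepsilon$-accurate reward determines which holds. Some event therefore has probability at least $0.66$ under one law and at most $0.35$ under the other. The angles differ by at most $12\varepsilon$, so Lemma 10 gives the third term.

*Second term.* Apply Section 5.1 to a matrix $G$ acting on $z\in\mathbb R^2$. Its first row computes $z_1$. Each of its other $\lfloor S/2\rfloor-1$ rows computes
$$\frac{t}{2\sqrt S}(z_2-\zeta z_1),\qquad \zeta\in\{0,12\varepsilon\},$$
and has envelope $(\frac12,\frac12)$. If $\|Gz\|=m$, then $|z_1|\le m$ and $|z_2-\zeta z_1|\le4m/t$. Hence $\sigma_{\min}(G)\ge t/6$, and the margin is at least $\sigma$.

Take $x=(1,\zeta)^\top/4$. The vector $Gx$ does not depend on $\zeta$, so the two instances have the same policies. An $\varepsilon$-accurate reward distinguishes them. A query reveals at most one coin toss, of mean $\zeta t/\sqrt S$. By the chain rule, the Kullback–Leibler divergence between the transcripts is at most $CN\varepsilon^2t^2/S$. Pinsker's inequality and (5) give $N\ge cSA/(\sigma^2\varepsilon^2)$.

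*First term.* If $\sigma\le1$, it follows from the second. Otherwise (4) forces $A\ge6$, so at least half of the actions are spare.

Start from the preceding instance with $\zeta=0$, choosing the host of the first row outside $\{1^+,1^-\}$. In both environments, let every spare action lead to $1^+$ or $1^-$ with equal probability. Keep the reward $r=(E-\gamma_2T^2)u_x$, which satisfies $|r|\le1/2$ and $r(1^\pm,a)=\pm1/4$ for all $a$.

As before, $v^2$ is $u_x$ plus a constant. Transitions in environment 1 do not depend on the current state, so
$$v^1(s)=\lambda\log\sum_ae^{(r(s,a)+h_a)/\lambda}$$
for some numbers $h_a$. For both experts, therefore, $\operatorname{sp}(v^i)\le1$ and $v^i(1^+)-v^i(1^-)=1/2$.

On this instance, some pair $(s,a)$ with $a$ spare receives at most $2N/(SA)$ queries in expectation. At that pair, change the probabilities of $1^\pm$ in environment $i$ to $(1\pm20\varepsilon/\gamma_i)/2$, and decrease $r(s,a)$ by $5\varepsilon$. Equation (1) still holds with the same policies and values. The margin is still at least $\sigma$, by Lemma 8(b).

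No output is $\varepsilon$-accurate for both rewards, since their difference has span $5\varepsilon$. The divergence between the transcripts is at most $CN\varepsilon^2/(SA)$. Pinsker's inequality gives $N\ge cSA/\varepsilon^2$. ∎

### A.5 Reducing the number of rows

Both algorithms start with the reduction in this subsection. Index the rows $m_j$ of $M$ by $j=(s,a)$, and note that $\|m_j\|^2\le4$. For weights $w_j\ge0$, let $M_w$ consist of the rows $\sqrt{w_j}\,m_j$ with $w_j>0$.

**Noisy copies.** To form a *copy of $M_w$ at level $\nu$*, draw $n_j=\lceil7w_j/\nu\rceil$ fresh transitions in each environment for every retained row, and use the empirical distributions. If there are $q$ rows, this takes at most
$$2q+\frac{14}{\nu}\sum_jw_j \tag{8}$$
queries. Write the copy as $M_w+\Delta$. The rows $\Delta_j$ are independent and centered.

One pair of sampled transitions estimates $m_j$ with an error $\xi$ satisfying $\|\xi\|\le2$. If both components of $v$ have span at most one, then also $|\xi^\top v|\le2$. A sum of $n$ independent centered vectors of norm at most $2$ has fourth moment at most $48n^2$. Therefore
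$$\mathbb E\|\Delta_j\|^4\le\nu^2,\qquad \mathbb E(\Delta_j^\top v)^4\le\nu^2. \tag{9}$$
By independence of the rows, every fixed matrix $Z$ with $q$ rows satisfies
$$\mathbb E\|Z^\top\Delta\|_F^2\le\nu\|Z\|_F^2,\qquad \mathbb E\|Z^\top\Delta v\|^2\le\nu\|Z\|_F^2. \tag{10}$$
For fixed $x$ with $\|x\|\le1$, changing one pair of samples in row $j$ changes $\|\Delta^\top x\|$ by at most $2|x_j|\sqrt{w_j}/n_j$. The bounded differences inequality and (10) give
$$\Pr\big(\|\Delta^\top x\|>(1+y)\sqrt\nu\big)\le e^{-y^2}\qquad(y>0). \tag{11}$$

**Lemma 11.** *With at most $C\ell^5SA/\sigma^2$ queries, one can compute weights with at most $CS\ell^3$ nonzero entries and $\sum_jw_j\le100SA$ such that, with probability at least $0.95$,*
$$M_w^\top M_w\succeq\tfrac12M^\top M-\tfrac14\sigma^2I.$$

*Proof.* Put $\mu=\sigma^2/2$, $\tau=\lceil4\ell\rceil$ and $\kappa=c/\ell^3$, with $c$ small. Start with all weights equal to one. In round $n=0,\dots,\tau-1$, let $B=M_w$ have $q$ rows $B_j$. Stop if $q\le16S/\kappa$. Otherwise proceed as follows.

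1. If $2^n\le\kappa\mu$, mark every row without making queries.
2. If $2^n>\kappa\mu$, draw two copies $B'=B+\Delta'$ and $B''=B+\Delta''$ at level $\nu=c\kappa\mu/\ell$. Let $\Pi$ be the orthogonal projection onto the column space of $B'$, and let $e_j$ be the $j$-th coordinate vector. Mark row $j$ if
$$\Pi_{jj}\le\kappa\quad\text{and}\quad\|B''^\top(I-\Pi)e_j\|^2\le\kappa\mu.$$
3. Pair up the marked rows, leaving at most one unpaired. In each pair, delete a uniformly chosen row and double the weight of the other.

Return $w=0$ if the total weight ever exceeds $100SA$, or if more than $16S/\kappa$ rows remain at the end.

*Marked rows have small leverage.* We claim that every marked row satisfies
$$B_j^\top(B^\top B+\mu I)^{-1}B_j\le4\kappa. \tag{12}$$
In step 1, this follows from $\|B_j\|^2\le4\cdot2^n$. For step 2, note that $\Delta''$ is independent of $\Pi$. By (11) and a union bound, with probability at least $0.99$ we have, in all rounds and for all $j$,
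$$\|\Delta'_j\|^2\le\kappa\mu/32,\qquad \|\Delta''^\top(I-\Pi)e_j\|^2\le\kappa\mu/4.$$
Let $\rho_j=B^\top(I-\Pi)e_j$. A marked row then has $\|\rho_j\|^2\le\frac94\kappa\mu$. Since $B_j=B^\top\Pi e_j+\rho_j$, Cauchy–Schwarz gives, for every $u$,
$$(B_j^\top u)^2\le\big(\Pi_{jj}+\|\rho_j\|^2/\mu\big)\big(\|Bu\|^2+\mu\|u\|^2\big).$$
This proves (12).

*Most rows are marked.* Since $\operatorname{tr}\Pi\le2S$, at most $q/8$ rows have $\Pi_{jj}>\kappa$. Since $(I-\Pi)B=-(I-\Pi)\Delta'$, we have
$$\sum_j\|\rho_j\|^2\le\|\Delta'\|_F^2\le q\kappa\mu/32.$$
At most $q/8$ rows therefore have $\|\rho_j\|^2>\kappa\mu/4$. All rows outside these two sets are marked. Each round thus deletes at least a quarter of the rows, and $\tau$ rounds suffice.

*The Gram matrix is preserved.* Put $\Gamma=B^\top B+\mu I$ and $X_j=\Gamma^{-1/2}B_jB_j^\top\Gamma^{-1/2}$. After conjugation by $\Gamma^{-1/2}$, step 3 changes $\Gamma$ by $\sum\pm(X_i-X_j)$, with one independent sign per pair. By (12) and $\sum_jX_j\preceq I$,
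$$\sum(X_i-X_j)^2\preceq2\sum(X_i^2+X_j^2)\preceq8\kappa I.$$
For fixed symmetric $d\times d$ matrices $W_i$ and independent signs, [22, Theorem 1.2] states that
$$\Pr\Big(\lambda_{\max}\big(\textstyle\sum_i\pm W_i\big)\ge y\Big)\le d\exp\Big(-\frac{y^2}{2\|\sum_iW_i^2\|}\Big).$$
Apply this with $d=2S$ and $y=1/(2\tau)$. By the choice of $\kappa$, the new matrix dominates $(1-\frac1{2\tau})\Gamma$ except with probability $0.01/\tau$. Multiplying over the rounds gives
$$M_w^\top M_w+\mu I\succeq\tfrac12(M^\top M+\mu I),$$
which is the desired inequality.

*Weight and cost.* The total weight is a nonnegative martingale that starts at $SA$. It exceeds $100SA$ with probability at most $0.01$. The rounds that use step 1 halve the number of rows, rounding up, so $q\le SA/(\kappa\mu)+1$ whenever step 2 is used. By (8), the total cost is at most $C\tau\ell SA/(\kappa\mu)\le C\ell^5SA/\sigma^2$. ∎

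We now append one exactly known row and rescale:
$$B=\frac2\sigma\begin{pmatrix}M_w\\ \sigma v_0^\top\end{pmatrix}\in\mathbb R^{q\times d},\qquad d=2S,\quad q\le CS\ell^3. \tag{13}$$
If $\sigma_2(M)=0$, then $\sigma_{\min}(B)=0$. If $\sigma_2(M)\ge\sigma$ and the reduction succeeds, then $\sigma_{\min}(B)\ge1$. By (8), a copy of $B$ whose noise satisfies (9) and (10) at level $\nu$ costs at most
$$C\Big(\frac{SA}{\sigma^2\nu}+S\ell^3\Big) \tag{14}$$
queries. Since $\sigma^2\le2A$, the term $S\ell^3$ is dominated by the cost of Lemma 11.

In the remaining proofs we condition on $w$ and write $\omega=\nu\sqrt q$. Each lemma applies Markov's inequality a bounded number of times. We choose the constants so that the total failure probability is at most $0.1$, and write $\lesssim$ for the resulting bounds. These constants do not depend on $\omega$.

### A.6 Proof of Theorem 5

**Lemma 12.** *If $\omega\le c$, four independent copies $B^{(1)},\dots,B^{(4)}$ at level $\nu$ suffice to distinguish $\sigma_{\min}(B)=0$ from $\sigma_{\min}(B)\ge1$ with probability at least $0.9$.*

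*Proof.* Write $B^{(i)}=B+\Delta^{(i)}$ and $\Delta^{(0)}=(B^{(1)}-B^{(2)})/\sqrt2$.

*Locating the noise.* The Gram matrices of $\Delta^{(0)}$ and $\Delta^{(1)}$ have the same expectation. By independence of the rows and (9), each has expected squared Frobenius distance at most $4\omega^2$ from it. Hence
$$\|\Delta^{(1)\top}\Delta^{(1)}-\Delta^{(0)\top}\Delta^{(0)}\|\lesssim\omega,\qquad \|\Delta^{(0)}\|_F^2\lesssim q\nu.$$
Change to an orthonormal eigenbasis of $\Delta^{(0)\top}\Delta^{(0)}$. Write $B=(X\ \ Y)$, where $Y$ corresponds to the $\min(d,\lfloor\sqrt q\rfloor)$ largest eigenvalues. The other eigenvalues are at most $\|\Delta^{(0)}\|_F^2/\sqrt q\lesssim\omega$. For $c$ small, the block $\hat X$ of $B^{(1)}$ therefore satisfies
$$\|\hat X-X\|\le0.1. \tag{15}$$

*The test.* If $\sigma_{\min}(\hat X)<0.9$, answer "singular". Otherwise let $Q$ be the pseudoinverse of $\hat X$ and let $P=I-\hat XQ$. If $X$ has no columns, skip the first check and take $Q=0$, $P=I$. Let $Y_3,Y_4$ be the blocks of $B^{(3)},B^{(4)}$ that estimate $Y$, and define
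$$\hat\alpha(z)=\langle PY_3z,PY_4z\rangle,\qquad \hat\beta(z)=\|z\|^2+\langle QY_3z,QY_4z\rangle.$$
Answer "nonsingular" exactly when the quadratic form $\hat\alpha-\hat\beta/4$ is positive definite.

*Accuracy of the two forms.* Condition on the first two copies. Let $U$ be either $P$ or $Q$, so that $\|U\|\le10/9$. Let $\Pi_U$ project onto the range of $UY$, which has dimension at most $\sqrt q$. Put $\Xi_i=Y_i-Y$. By (10),
$$\mathbb E\|\Pi_UU\Xi_i\|_F^2\le C\omega,\qquad \mathbb E\|\Xi_3^\top U^\top U\Xi_4\|_F^2\le\nu^2\|U^\top U\|_F^2\le C\omega^2.$$
Expanding the inner product gives, simultaneously for all $z$,
$$\big|\langle UY_3z,UY_4z\rangle-\|UYz\|^2\big|\lesssim\sqrt\omega\,\|UYz\|\|z\|+\omega\|z\|^2.$$
Let $\alpha(z)=\|PYz\|^2$ and $\beta(z)=\|z\|^2+\|QYz\|^2$. For $c$ small, we obtain
$$|\hat\alpha-\alpha|\le0.01(\alpha+\beta),\qquad |\hat\beta-\beta|\le0.01\beta. \tag{16}$$

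*The nonsingular case.* If $\sigma_{\min}(B)\ge1$, then (15) gives $\sigma_{\min}(\hat X\ \ Y)\ge0.9$. In particular, the first check passes. Applying this bound to the vector $(-QYz,z)$ gives $\alpha(z)\ge0.81\beta(z)$. By (16), $\hat\alpha(z)>\hat\beta(z)/4$ for all $z\ne0$.

*The singular case.* Suppose that $Xx+Yz=0$ for a unit vector $(x,z)$, and that the first check passes. Then $h=\hat Xx+Yz$ has norm at most $0.1$, which forces $z\ne0$. We have $PYz=Ph$ and $QYz=Qh-x$. Thus $\alpha(z)\le0.01$ and $\beta(z)\ge(8/9)^2$. By (16), $\hat\alpha(z)<\hat\beta(z)/4$, and the test answers "singular". ∎

To prove Theorem 5, run Lemma 11 and apply Lemma 12 to (13) with $\nu=c/\sqrt q$. The answer is correct with probability at least $0.85$. By (14), the cost is at most $C\ell^5S^{3/2}A/\sigma^2$. Take the majority over $O(\log(1/\delta))$ independent runs. ∎

### A.7 Proof of Theorem 7

Let $v$ now be the projection of the true pair of value functions onto $v_0^\perp$. This preserves (2) and the spans, and it changes the reward in (1) only by a constant. The vector $Bv$ is known: its entries are $2\sqrt{w_j}\,b_j/\sigma$, followed by a zero.

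**Lemma 13.** *Suppose that $\sigma_{\min}(B)\ge1$ and $\omega\le c$. Let $B',B''$ be independent copies at level $\nu$. For each fixed unit vector $f$, with probability at least $0.9$, the estimator*
$$\hat v=(B'^\top B'')^{-1}B'^\top(Bv)$$
*exists and satisfies $|f^\top(\hat v-v)|\le C(\sqrt\nu+\omega)$.*

*Proof.* Let $K=(B^\top B)^{-1}B^\top$ and $W=I-BK$. Both have norm at most one. For a copy with noise $\Delta$, put $D=K\Delta$ and $\Phi=\Delta K\Delta$. Primes indicate which copy is used. The matrix $D$ may have large norm, so we first control its square.

*Inverting $I+D$.* Let $\Xi$ be either $\Delta$ or $\Delta v$, and let $K_l$ be the $l$-th column of $K$. Row $j$ of $\Delta K\Xi$ is $\sum_l(\Delta_j^\top K_l)\Xi_l$. Given $\Delta_j$, the terms with $l\ne j$ are independent and centered. By (9), the second moment of this row is at most
$$\mathbb E\big[\|\Delta_j\|^2\|\Xi_j\|^2+\nu\|K^\top\Delta_j\|^2\big]\le2\nu^2.$$
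Summing over $j$ gives
$$\mathbb E\|\Phi\|_F^2\le2\omega^2,\qquad \mathbb E\|\Phi v\|^2\le2\omega^2. \tag{17}$$
Since $D^2=K\Phi$, we get $\|D^2\|\lesssim\omega$ and $\|D^2v\|\lesssim\omega$. For $c$ small, $F=(I-D^2)^{-1}$ exists and has norm at most $2$. Therefore $J=(I+D)^{-1}=(I-D)F$ exists, and $\Delta J=(\Delta-\Phi)F$.

*The remainder.* Expand $R_0=(\Delta'-\Phi')^\top W(\Delta''-\Phi'')$ into four terms. Independence of the copies, (10) and (17) give
$$\|\Delta'^\top W\Delta''\|\lesssim\omega,\qquad \|\Phi'^\top W\Delta''\|+\|\Delta'^\top W\Phi''\|\lesssim\sqrt\nu\,\omega,\qquad \|\Phi'^\top W\Phi''\|\lesssim\omega^2.$$
The same bounds hold after multiplying each term on the right by $v$, by the second inequalities in (10) and (17). Thus $\|R_0\|\lesssim\omega$ and $\|R_0v\|\lesssim\omega$.

Put $R=(\Delta'J')^\top W\Delta''J''=F'^\top R_0F''$. Since $F''v=v+F''D''^2v$, we have $Rv=F'^\top R_0v+RD''^2v$. Consequently,
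$$\|R\|\lesssim\omega,\qquad \|Rv\|\lesssim\omega.$$
As $B^\top B\succeq I$, it follows that $\|(B^\top B+R)^{-1}\|\le2$ for $c$ small.

*The error.* Each copy decomposes as $B+\Delta=B(I+D)+W\Delta$, and $B^\top W=0$. Hence
$$B'^\top B''=(I+D')^\top(B^\top B+R)(I+D''),\qquad B'^\top Bv=(I+D')^\top B^\top Bv.$$
The estimator therefore exists and equals $J''(B^\top B+R)^{-1}B^\top Bv$. Using $J=I-D+JD^2$, we obtain
$$\hat v-v=-D''v+J''\big(D''^2v-(B^\top B+R)^{-1}Rv\big).$$
The vector multiplied by $J''$ has norm $\lesssim\omega$. Finally, (10) gives
$$|f^\top D''v|\lesssim\sqrt\nu,\qquad \|J''^\top f\|\le2\big(1+\|\Delta''^\top K^\top f\|\big)\lesssim1.$$
These bounds prove the lemma. ∎

To prove Theorem 7, run Lemma 11 and apply Lemma 13 with
$$\nu=c\min(\varepsilon^2,\ \varepsilon/\sqrt q),$$
returning zero if the inverse does not exist. Each coordinate of the estimate is within $\varepsilon/8$ of the corresponding coordinate of $v$ with probability at least $0.85$. The coordinatewise median $\tilde v$ of $O(\log(S/\delta))$ independent runs therefore satisfies $\|\tilde v-v\|_\infty\le\varepsilon/8$ with probability at least $1-\delta/2$.

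Now form an empirical matrix $\hat T^1$ from $O(\varepsilon^{-2}\log(SA/\delta))$ fresh samples per state-action pair, and output
$$\hat r=\lambda\log\pi^1+(E-\gamma_1\hat T^1)\tilde v^1.$$
Up to a constant, its error is
$$(E-\gamma_1\hat T^1)(\tilde v^1-v^1)-\gamma_1(\hat T^1-T^1)v^1.$$
The first term has sup norm at most $\varepsilon/4$. Since $\operatorname{sp}(v^1)\le1$, Hoeffding's inequality and a union bound make the second at most $\varepsilon/2$ with probability at least $1-\delta/2$. Adding the cost of this last step to those in Lemma 11 and (14) gives the stated number of queries. ∎
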